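# Differential privacy based on incomplete public records

Claude

*Autonomous unpublished manuscript*

**Abstract** A private dataset can be published by placing differentially private weights on public records. This paper determines what is possible when the public records lack some features, so that each one only specifies a set of possible records. Assume a countable domain and a bounded shift between the public and private populations. We prove that a class of counting queries on all the features can be published with approximate differential privacy if and only if its VC dimension is finite and its Littlestone dimension is bounded on the sets that public records can specify. The same condition characterizes private learning with incomplete unlabeled public data, and learning when only labels and withheld features are protected. When the other parameters are fixed, the number of private records needed is nearly linear in the VC dimension, which is optimal in general. The results concern sample size, and the mechanism is not computationally efficient.

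**Keywords** Differential privacy · Importance weighting · Public data · Littlestone dimension

## 1 Introduction

Consider a registry that records laboratory measurements and a diagnosis for each patient. A public survey of a similar population has the same measurements, but no diagnoses. Researchers want to ask how the measurements relate to the diagnosis. Can the survey help the registry publish the answers privately, even though it lacks the feature that every question involves?

Ji and Elkan (2013) proposed publishing private data by weighting public records. They observed that if the two schemas differ then, without outside knowledge, their method is confined to the shared features. The theory developed since covers two extremes. With no public data, a class of queries can be published exactly when its Littlestone dimension is finite. With complete public records, finite VC dimension is enough. The gap is large, since even thresholds on one ordered feature have infinite Littlestone dimension.

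This paper gives one answer for every choice of shared features. Fix the values of those features, and measure the Littlestone dimension of what remains. Private publication is possible exactly when this dimension is bounded and the whole class has finite VC dimension. No model relating the missing features to the shared ones is needed. The mechanism assigns weights to the public records and then privately fills in their missing features.

## 2 Framework and related research

Let $X$ be a countable set of records, and let $\mathcal H$ be a class of counting queries $h:X\to\{0,1\}$. Countability only serves to avoid questions of measurability. For a signed measure $\mu$, let $\mu(h)$ be the integral of $h$, and let
$$\|\mu\|=\sup_{h\in\mathcal H}|\mu(h)|.$$
A tuple of records is identified with its empirical distribution. Logarithms are natural.

An incomplete record is a *cell*, meaning the nonempty set of complete records that are consistent with it. Let $\mathcal C$ be a countable family of cells whose union is $X$. If the public schema keeps the features $\varphi(x)$, the cells are the sets $\{x:\varphi(x)=a\}$. Cells may also overlap, as when different records lack different features.

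The private dataset $D$ has $n$ independent records from a distribution $P$. The public dataset $E$ has $m$ independent cells from a distribution $Q$, and is independent of $D$. We say that $Q$ *covers $P$ with shift $C$* if there is a random pair $(x,c)$ such that $x\sim P$, $x\in c$, and the law of $c$ is at most $CQ$. For a fixed schema, this says that the density ratio of the shared features is at most $C$.

Two datasets are neighbors if they differ by replacing one record. A mechanism $\mathscr K$ is $(\epsilon,\delta)$-differentially private if, for every $E$, all neighbors $D,D'$, and all events $S$,
$$\Pr[\mathscr K(D,E)\in S]\le e^\epsilon\Pr[\mathscr K(D',E)\in S]+\delta .$$

The Littlestone dimension $\operatorname{Ldim}(F)$ of a Boolean class $F$ is the largest depth of a complete binary decision tree in which every leaf is reached by a member of $F$. The empty class has dimension $-1$. Let $v\ge1$ bound the VC dimension of $\mathcal H$, and define the *conditional Littlestone dimension*
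$$\ell=\sup_{c\in\mathcal C}\operatorname{Ldim}(\mathcal H|_c).$$
Define $\ell^*$ in the same way from the dual classes $\{h\mapsto h(x):x\in c\}$, and put $d=\max(1,\ell,\ell^*)$. Since $\ell^*\le 2^{2^{\ell+2}}$ (Bhaskar 2021), $d$ is finite exactly when $\ell$ is.

We use three standard facts.

* **F1** (Talagrand 1994). There is a constant $K\ge1$ such that a sample $z$ of size $k$ from any $P$ satisfies $\mathbb E\|z-P\|\le K\sqrt{v/k}$.
* **F2** (Littlestone 1988). Each nonempty class $F$ of finite dimension has a predictor $g_F$ such that, at every point, the members that disagree with $g_F$ form a class of smaller dimension. Also, the dimension of a class on a union of domains is at most the sum of its dimensions on the parts, because mistake bounds add.
* **F3** (Ben-David et al. 2009). If $\operatorname{Ldim}(F)\le\kappa$, there are at most $(N+1)^\kappa$ *experts* such that every $f\in F$ is reproduced by some expert on any given sequence of at most $N$ points. The $i$th label of an expert depends only on the first $i$ points. In particular, $F$ reaches at most $(N+1)^\kappa$ leaves of any decision tree of depth at most $N$.

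Without public data, finite Littlestone dimension characterizes private learning (Alon et al. 2019b; Bun et al. 2020) and private query release (Bousquet et al. 2020; Ghazi et al. 2021). Lyu (2025) and Moran and Yan (2026) have improved the sample size for learning. This is the case $\mathcal C=\{X\}$.

With complete public records, VC dimension governs learning (Beimel et al. 2013; Alon et al. 2019a) and query release (Bassily et al. 2020). Liu et al. (2021) and Block et al. (2024) allow the two populations to differ. This is the case where all cells are singletons. These methods evaluate queries on the public records, which cannot be done when features are missing. If the cells have bounded size, one can list every completion. Infinite cells need a different method.

A related model protects only some features of each private record. Shen et al. (2023) and Chua et al. (2024) give learning algorithms in that model. We know of no earlier characterization of learnability for it, apart from the two extremes above.

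## 3 Weighting and completion mechanism

One might try to run a known private mechanism separately in each public cell. However, a public cell typically contains no private record at all. So the mechanism first moves the private distribution into the public cells, in a way that nearly preserves every query.

This step must be stable, since changing one private record could otherwise change the completion of every cell. As in Chaudhuri et al. (2011) and Ji and Elkan (2013), stability comes from a strongly convex penalty. Entropy is unbounded on an infinite cell, so a different penalty is needed.

Given $\alpha,\delta\in(0,1)$ and $\epsilon\in(0,1]$, set
$$k=\lceil K^2v/\alpha^2\rceil,\qquad r=\lceil K^2d/\alpha^2\rceil,\qquad \kappa=rd,\qquad M=\big(2^\kappa(r+1)\big)^\kappa,$$
$$L=\frac{\kappa+1}{\alpha}\log\frac{8k(\kappa+1)M}{\delta},\qquad \sigma=\frac{\epsilon}{L\sqrt{128\log(2/\delta)}},\qquad \eta=\frac{\sigma}{\sqrt{8k}} .$$
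Appendix A constructs two objects for each cell $c$.

* A function $\Psi_c$ on the distributions on $c$ takes values in $[0,R]$, where $1\le R=O(d\log(d/\eta))$. It is strongly concave with respect to $\|\cdot\|$, up to an error of $\eta^2$.
* A randomized map $\operatorname{Round}_c$ turns a distribution on $c$ into $r$ records of $c$. Its output is within $5\alpha$ of its input, and nearby inputs give similar output laws.

---

**Algorithm 1** Weighting and completion mechanism

**Require:** Public cells $E$. Disjoint private datasets $D_1$ and $D_2$ of sizes
$$n_1=k+\Big\lceil\frac{2k\log m}{\epsilon\alpha}\Big\rceil,\qquad n_2=\Big\lceil\frac{16Rk}{\alpha\sigma^2}\Big\rceil .$$

**Ensure:** A weighted set of completed public records.

1. *Weighting.* For each of the $m^k$ sequences $I=(c_1,\dots,c_k)$ of entries of $E$, let
$$S(I)=\inf_{z\in c_1\times\dots\times c_k}\|z-D_1\|.$$
Choose $I$ with probability proportional to $\exp(-\epsilon n_1S(I)/2)$.

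2. *Completion.* For distributions $\pi_t$ on $c_t$, write $\bar\pi=\frac1k\sum_t\pi_t$. By a fixed rule, choose $(\pi_1,\dots,\pi_k)$ to minimize, to within $1/n_2$,
$$\Phi(\pi)=\|\bar\pi-D_2\|-\frac{\alpha}{Rk}\sum_{t=1}^k\Psi_{c_t}(\pi_t).$$

3. *Rounding.* Independently draw $y_t=\operatorname{Round}_{c_t}(\pi_t)$ for each $t$. Output $\hat P=\frac1k\sum_t y_t$.

---

The importance weight of a public record is its frequency in $I$. Step 1 is the exponential mechanism (McSherry and Talwar 2007), applied as in Blum et al. (2008). Its score judges a weighting by its best completion.

**Theorem 1** *If $v$ and $\ell$ are finite, then Algorithm 1 is $(\epsilon,\delta)$-differentially private.*

The proof is in Appendix A. It assumes nothing about how $D$ or $E$ was generated.

## 4 Analysis

Let $\operatorname{opt}(E)$ be the infimum of $\|\mu-P\|$ over all distributions $\mu$ on the union of the public cells. No weighting and completion of $E$ can have smaller error, even if $P$ is known.

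**Theorem 2** *Let $v$ and $\ell$ be finite. Algorithm 1 uses*
$$n\le \frac{v}{\epsilon^2}\Big(\frac{2d}{\alpha}\Big)^{O(1)}\log^4\frac{2vm}{\epsilon\delta}$$
*private records. For every $P$ and every fixed $E$,*
$$\mathbb E\|\hat P-P\|\le\operatorname{opt}(E)+13\alpha .$$
*If $Q$ covers $P$ with shift $C$, and $E$ has $m\ge8Ck$ cells drawn from $Q$, then $\mathbb E\|\hat P-P\|\le15\alpha$.*

*Proof* See Appendix B. □

Thus $O(Cv/\alpha^2)$ public records suffice, whatever the value of $d$. The shift affects the number of private records only through a logarithm. The sizes of the domain and of the cells do not appear.

The dependence on $v$ is optimal up to logarithms. For $C\ge2$, every class needs a number of private records proportional to its VC dimension, even without privacy (Lemma 6). Polynomial dependence on $d$ is also unavoidable. The marginals of $q$ withheld bits have $d=q$, and for small $\delta$ they need about $\sqrt q$ records (Bun et al. 2014). We have not optimized the exponents of $d$ and $\alpha$.

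The next theorem shows that the mechanism applies to every class for which any mechanism exists. In *publishing*, the output assigns an answer $a(h)$ to each query, and the error is $\sup_h|a(h)-P(h)|$. In *learning*, the private records have binary labels and the public cells do not. The error is then the classification error of the output minus the least error in $\mathcal H$.

Call a task *solvable at shift $C$* if, for all $\alpha,\epsilon,\delta\in(0,1)$, some $(\epsilon,\delta)$-differentially private mechanism has expected error at most $\alpha$ whenever $Q$ covers $P$ with shift $C$. The mechanism may use any finite number of public records. For fixed $\alpha$ and $\epsilon$, its number of private records must be bounded by a polynomial in $\log(1/\delta)$.

**Theorem 3** *For every $\mathcal H$ and $\mathcal C$ as in Sect. 2, the following are equivalent.*

(a) *The VC dimension and the conditional Littlestone dimension are both finite.*

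(b) *Publishing is solvable at every shift, by weighted completions of the public records.*

(c) *Publishing is solvable at shift 1, with output in any form.*

(d) *Agnostic learning is solvable at every shift, with output in $\mathcal H$.*

(e) *Realizable learning is solvable at shift 1, with any classifier as output.*

*If the cells partition $X$, these are also equivalent to the following.*

(f) *Learning, in either sense, is solvable without a public dataset, when privacy is required only under replacement of a labeled record by another in the same cell.*

*Proof* See Appendix C. □

For an example, let a record consist of $p$ rational measurements and a diagnosis that is an arbitrary string. Consider the queries "the diagnosis is $w$ and the measurements lie in a given halfspace." This class has infinite Littlestone dimension, so it cannot be published from private data alone. Its VC dimension is at most $p+1$, and $\ell=1$ when the measurements are fixed. So a survey without diagnoses makes publication possible. If instead the survey omits one measurement, then $\ell$ is infinite, and no number of survey records is enough.

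## 5 Noisy features, general queries, and pure privacy

Ji and Elkan (2013) also suggest using public features that have a known probabilistic relation to the private ones. For additive noise there is again an exact answer.

**Theorem 4** *Let $\varphi:X\to\mathbb R^p$. Suppose that each public record is $\varphi(x)+\zeta$, where $x\sim P$ and $\zeta$ is independent noise with a known density. Publishing is solvable for all $P$ if and only if the VC dimension is finite and $\operatorname{Ldim}(\mathcal H|_{\varphi^{-1}(U)})$ is bounded over the unit lattice cubes $U$.*

Steps 2 and 3 can also be replaced by a form of sample-and-aggregate (Nissim et al. 2007). This costs more in terms of $k$. In exchange, it allows real-valued queries and can use any existing mechanism inside the cells.

**Theorem 5** *Let $\mathcal H$ consist of functions into $[0,1]$. Suppose that $\mathbb E\|z-P\|\le\alpha$ for samples $z$ of size at least $k$ from any $P$. Suppose also that every cell has a $(1,\delta/2k)$-differentially private mechanism that, from $s$ samples of any distribution on the cell, outputs a distribution on the cell with expected error at most $\alpha$.*

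*Then for $\epsilon\le1$ there is an $(\epsilon,\delta)$-differentially private mechanism with expected error at most $\operatorname{opt}(E)+8\alpha$ that uses*
$$n=O\Big(\frac{k\log m}{\epsilon\alpha}+\frac{k^{3/2}s\sqrt{\log(2/\delta)}}{\epsilon}\Big)$$
*private records. For $\delta=0$, the second term is replaced by $k^2s/\epsilon$.*

**Corollary 1** *A class of counting queries can be published with $\delta=0$, at any fixed shift, if and only if its VC dimension is finite and it has a bounded number of distinct restrictions to each cell.*

The proofs are in Appendix C.

## 6 Discussion

A public dataset can be useful for queries about features that it does not contain. Theorem 3 also tells a data owner which features are worth collecting from volunteers. The features left out must not be able to encode arbitrarily long threshold patterns once the others are fixed.

Two problems remain. First, Algorithm 1 searches over exponentially many weightings and over infinite sets of completions. Practical versions will need to exploit the structure of particular query classes.

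Second, when cells overlap, our definition of coverage allows the least informative pattern of missing features. An owner might instead have several unlinked tables with different schemas, each known to cover the private population. Theorem 3 applied to any one table gives a sufficient condition. We do not characterize what the tables can achieve together.

## Appendix A: Proof of differential privacy

The first lemma adapts the martingale construction of convex functions due to Pisier (1975), which Srebro et al. (2011) used in online learning.

**Lemma 1** *Let $\eta\le1/2$. There is a number $1\le R=O(d\log(d/\eta))$ such that every cell $c$ has a function $\Psi_c$, with values in $[0,R]$, satisfying*
$$\Psi_c\Big(\frac{\pi+\pi'}2\Big)\ge\frac{\Psi_c(\pi)+\Psi_c(\pi')}2+\frac{\|\pi-\pi'\|^2}4-\eta^2$$
*for all distributions $\pi,\pi'$ on $c$.*

*Proof* A *walk* from $\pi$ is a finite sequence of random distributions on $c$ of the form
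$$\mu_0=\pi,\qquad \mu_i=\mu_{i-1}+\xi_iu_i\quad(1\le i\le T).$$
The $\xi_i$ are independent uniform signs. Each signed measure $u_i$ is predictable, meaning that it is determined by $\xi_1,\dots,\xi_{i-1}$.

Call step $i$ *active* if $\|u_i\|\ge\eta$. Put $a_i=\|u_i\|$ for active steps and $a_i=0$ otherwise, so that $a_i\le1$. Let $V=\sum_ia_i^2$, and let $\Psi_c(\pi)$ be the supremum of $\mathbb EV$ over walks from $\pi$.

A walk from the midpoint can begin with $u_1=(\pi-\pi')/2$ and continue with any walks from $\pi$ and $\pi'$. Since $a_1^2\ge\|u_1\|^2-\eta^2$, the stated inequality follows.

It remains to bound $\Psi_c$. Choose $V_0=O(d\log(d/\eta))$ such that
$$V_0\ge 1,\qquad V_0\ge64\,d\log(N+1),\qquad\text{where } N=\lfloor2V_0/\eta^2\rfloor .$$
Let $b_i=a_i$ if $\sum_{j<i}a_j^2<V_0$, and let $b_i=0$ otherwise. Then $b_i$ is predictable, $V'=\sum_ib_i^2\le2V_0$, and at most $N$ of the $b_i$ are nonzero.

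Whenever $b_i>0$, predictably choose $h_i\in\mathcal H$ and a sign $\tau_i$ with $\tau_iu_i(h_i)\ge b_i/2$. The sums below run over these steps. Increments after step $i$ have conditional mean zero, so
$$\mathbb E\sum_i\xi_i\tau_ib_i\,\mu_T(h_i)=\mathbb E\sum_i\tau_ib_i\,u_i(h_i)\ge\tfrac12\mathbb EV' .$$
Since $\mu_T$ is a distribution on $c$, the sum on the left is at most $\sup_{x\in c}\sum_i\xi_i\tau_ib_ih_i(x)$.

Apply F3 to the dual class on $c$. The supremum is at most the largest of at most $(N+1)^d$ sums $Y=\sum_i\xi_i\tau_ib_ie_i$, where the labels $e_i\in\{0,1\}$ are predictable. Each sum satisfies $\mathbb E\exp(\theta Y-\theta^2V'/2)\le1$, and hence $\mathbb Ee^{\theta Y}\le e^{\theta^2V_0}$. The expected maximum is therefore at most $2\sqrt{V_0d\log(N+1)}$. This gives
$$\Pr[V\ge V_0]\le\frac{\mathbb EV'}{V_0}\le4\sqrt{\frac{d\log(N+1)}{V_0}}\le\frac12 .$$

Let $R_T\le T$ be the supremum of $\mathbb EV$ over walks of length at most $T$ from any starting point. Restarting the walk when its running sum reaches $V_0$ gives $R_T\le2V_0+R_T/2$. So we may take $R=4V_0$. □

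**Lemma 2** *Fix $I$. If Step 2 returns $\pi$ and $\pi'$ on neighboring datasets, then $\sum_t\|\pi_t-\pi_t'\|^2\le\sigma^2$.*

*Proof* Let $\Phi$ be the objective for the first dataset, and let $\Phi^*$ be its infimum. The two objectives differ by at most $1/n_2$ everywhere. Hence $\Phi(\pi)\le\Phi^*+1/n_2$ and $\Phi(\pi')\le\Phi^*+3/n_2$. Convexity of $\|\cdot\|$ and Lemma 1 give
$$\Phi^*\le\Phi\Big(\frac{\pi+\pi'}2\Big)\le\Phi^*+\frac2{n_2}-\frac{\alpha}{Rk}\sum_t\Big(\frac{\|\pi_t-\pi_t'\|^2}4-\eta^2\Big).$$
Therefore $\sum_t\|\pi_t-\pi'_t\|^2\le 8Rk/(\alpha n_2)+4k\eta^2\le\sigma^2$. □

The next lemma is a version of the irreducibility method of Ghazi et al. (2021), and is close to the decomposition of Lyu (2025). We prove the form that is needed here.

**Lemma 3** *Let $\operatorname{Ldim}(\mathcal F)\le\kappa$. Every nonempty $F\subseteq\mathcal F$ can be assigned a rank $\rho(F)\in\{0,\dots,\kappa\}$ and a nonempty list $\Lambda(F)$ of at most $M$ Boolean functions, so that:*

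(i) *If $F\subseteq F'$ then $\rho(F)\le\rho(F')$. If the two ranks are equal, then $\Lambda(F)\subseteq\Lambda(F')$.*

(ii) *On any $r$ points, each $g\in\Lambda(F)$ agrees with some member of $F$.*

*Proof* Put $T_j=2^{\kappa-j}(r+1)-1$, so that $T_{j-1}=2T_j+1$. Let $\rho(F)$ be the least $j\ge0$ such that some decision tree of depth at most $T_j$ splits $F$ into parts of dimension at most $j$. The trivial tree shows that $\rho(F)\le\kappa$.

For $j=\rho(F)$, let $\Lambda(F)$ consist of all functions $g$ such that
$$\operatorname{Ldim}\{f\in F:f=g\text{ on }U\}\ge j\qquad\text{whenever }|U|\le T_j+1 .$$
Properties (i) and (ii) follow directly from these definitions.

To bound the size of the list, fix a tree that witnesses $\rho(F)=j$. Follow $g\in\Lambda(F)$ down this tree to a leaf, and let $G$ be the part at that leaf. Taking $U$ to be the points on the path shows that $G$ has dimension exactly $j$. Adding any one point to $U$ shows, by F2, that $g=g_G$. So $g$ is determined by a nonempty leaf, and F3 gives $|\Lambda(F)|\le(T_j+1)^\kappa\le M$.

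Finally, suppose that $\Lambda(F)$ is empty. For each part $G$ of dimension $j$, the function $g_G$ violates the displayed condition for some $U$. Extend the tree at that leaf by querying all points of $U$. The new part that agrees with $g_G$ has dimension below $j$ by the choice of $U$. The other new parts have dimension below $j$ by F2.

The extended tree has depth at most $2T_j+1$. If $j\ge1$, this contradicts the minimality of $j$. If $j=0$, it makes every part empty, which contradicts $F\ne\emptyset$. □

**Lemma 4** *For every cell $c$ there is a randomized map $\operatorname{Round}_c$, from distributions on $c$ to $c^r$, with two properties.*

(i) *The output is always within $5\alpha$ of the input.*

(ii) *For any inputs $\pi,\pi'$, the two output laws are each within total variation distance $\delta/8k$ of laws whose log likelihood ratio has absolute value at most $4L\|\pi-\pi'\|$.*

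*Proof* For $z\in c^r$, define a function on $\mathcal H\times\{1,\dots,r\}$ by $f_z(h,i)=h(z_i)$. By F2, these functions form a class of dimension at most $rd=\kappa$. For $\theta\in[\alpha,2\alpha]$, let
$$F(\pi,\theta)=\{f_z:\|z-\pi\|\le\theta\}.$$
This set is nonempty by F1, because $\mathcal H|_c$ has VC dimension at most $d$.

For a rank $j$ and a function $g$, consider the set of $\theta$ for which $F(\pi,\theta)$ has rank $j$ and has $g$ in its list. By Lemma 3(i), this set is an interval. Let $q_\pi(j,g)$ be its length. This score has three properties.

First, at most $(\kappa+1)M$ pairs have positive score. Indeed, the lists for a fixed rank are nested, so their union has at most $M$ members.

Second, some pair has score at least $\alpha/(\kappa+1)$. Indeed, some rank occupies an interval at least that long. The lists on that interval are nested, finite and nonempty, so they have a common member.

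Third, $|q_\pi-q_{\pi'}|\le2\gamma$, where $\gamma=\|\pi-\pi'\|$. To see this, let $\theta_1$ and $\theta_2$ lie in the interval of $(j,g)$ for $\pi$. If $\theta_1+\gamma\le\theta\le\theta_2-\gamma$, then
$$F(\pi,\theta_1)\subseteq F(\pi',\theta)\subseteq F(\pi,\theta_2).$$
By Lemma 3(i), the middle set has rank $j$ and has $g$ in its list. So $q_{\pi'}\ge q_\pi-2\gamma$, and the reverse inequality is symmetric.

The map $\operatorname{Round}_c$ chooses a pair $(j,g)$ of positive score with probability proportional to $e^{Lq_\pi(j,g)}$. This is a truncated exponential mechanism of the kind used by Beimel et al. (2013). Let $a_g(h)=\frac1r\sum_ig(h,i)$. The output is the first $y\in c^r$, in a fixed enumeration, with $\sup_h|y(h)-a_g(h)|\le3\alpha$.

Lemma 3(ii), applied to the points $(h,1),\dots,(h,r)$, gives $|a_g(h)-\pi(h)|\le2\alpha$ for every $h$. Some tuple is within $\alpha$ of $\pi$, so $y$ exists. It satisfies $\|y-\pi\|\le5\alpha$, which proves (i).

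For (ii), take all pairs that have positive score for $\pi$ or for $\pi'$. On this finite set, consider the laws proportional to $e^{Lq_\pi}$ and to $e^{Lq_{\pi'}}$. By the third property, their log ratio has absolute value at most $4L\gamma$. By the first two properties, each gives its pairs of score zero a total mass of at most
$$(\kappa+1)M\,e^{-L\alpha/(\kappa+1)}=\delta/8k .$$
Conditioning on positive score gives the actual laws of $(j,g)$. Since $y$ depends only on $g$, (ii) follows. □

*Proof of Theorem 1* Suppose that the changed record is in $D_1$. Every score $S(I)$ changes by at most $1/n_1$, so Step 1 is $\epsilon$-differentially private. The later steps do not use $D_1$.

Now suppose that the changed record is in $D_2$. The law of $I$ is unchanged, so fix $I$. Replace the output laws of each rounding by the nearby laws of Lemma 4(ii).

The log likelihood ratio of the two product laws is a sum of independent terms. Term $t$ has absolute value at most $\epsilon_t=4L\|\pi_t-\pi_t'\|$. By Lemma 2,
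$$W=\sum_t\epsilon_t^2\le\frac{\epsilon^2}{8\log(2/\delta)} .$$
In particular $\epsilon_t\le1$, so term $t$ has mean at most $\epsilon_t(e^{\epsilon_t}-1)\le2\epsilon_t^2$ (Dwork et al. 2010). By Hoeffding's inequality, except with probability $\delta/2$ the sum is at most
$$2W+\sqrt{2W\log(2/\delta)}\le\epsilon .$$
So the two product laws satisfy the privacy inequality with parameters $(\epsilon,\delta/2)$.

Each actual product law is within $\delta/8$ of its replacement in total variation. This adds at most $(1+e^\epsilon)\delta/8\le\delta/2$ to the second parameter. □

## Appendix B: Accuracy of estimates

For $I=(c_1,\dots,c_k)$, let $A(I)$ be the infimum of $\|z-P\|$ over $z\in c_1\times\dots\times c_k$.

**Lemma 5** *For fixed $E$, Step 1 satisfies $\mathbb EA(I)\le\operatorname{opt}(E)+4\alpha$.*

*Proof* By F1, every distribution on the union of the public cells is within $\alpha$ of some $k$-tuple from that union. Hence
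$$\min_IS(I)\le\operatorname{opt}(E)+\alpha+\|D_1-P\|.$$
The expected score of the exponential mechanism exceeds the minimum by at most $2\log(m^k)/(\epsilon n_1)\le\alpha$. Also $A(I)\le S(I)+\|D_1-P\|$. Finally, $\mathbb E\|D_1-P\|\le\alpha$ because $n_1\ge k$. □

*Proof of Theorem 2* Point masses are feasible in Step 2, and the penalty varies by at most $\alpha$. Therefore
$$\|\bar\pi-P\|\le A(I)+2\|D_2-P\|+\alpha+1/n_2 .$$
Since $n_2\ge k/\alpha$, Lemma 5 gives $\mathbb E\|\bar\pi-P\|\le\operatorname{opt}(E)+8\alpha$. By Lemma 4(i), rounding adds at most $5\alpha$. This proves the first accuracy bound.

Now let $(x,c)$ be the pair in the definition of coverage, and let $\nu\le CQ$ be the law of $c$. For the analysis only, accept each public cell $c$ with probability $\nu(c)/(CQ(c))$. Attach to each accepted cell a record drawn from the conditional law of $x$ given $c$. Given their number, the attached records are independent samples from $P$, and they lie in public cells.

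The expected number accepted is $m/C\ge8k$. By a Chernoff bound, fewer than $k$ are accepted with probability at most $e^{-k}\le\alpha$. So F1 gives $\mathbb E\operatorname{opt}(E)\le2\alpha$, which proves the second accuracy bound.

For the sample size, $k=O(v/\alpha^2)$, $\kappa=O(d^2/\alpha^2)$, and $\log M=O(\kappa^2)$. Hence
$$L=O\Big(\frac\kappa\alpha\Big(\kappa^2+\log\frac k\delta\Big)\Big),\qquad n_2=O\Big(\frac{k\,d\,L^2\log(d/\eta)\log(2/\delta)}{\alpha\epsilon^2}\Big).$$
Adding $n_1$ gives the stated bound. □

## Appendix C: Characterizations

**Lemma 6** *Suppose that $\mathcal H$ shatters $2u$ points. Even without privacy, publishing with expected error below $1/8$ requires $n+m>u/2$ at shift 1, and requires $n>u/2$ at shift 2.*

*Proof* Pair up the points. For uniform $\omega\in\{0,1\}^u$, let $P_\omega$ be uniform on the points that $\omega$ selects, one from each pair. Let $h_\omega$ accept exactly those points among the $2u$.

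Given answers $a$, choose $\hat\omega$ to maximize $a(h_{\hat\omega})$. The fraction of wrong bits is $1-P_\omega(h_{\hat\omega})$, which is at most twice the error. With at most $u/2$ samples, half of the pairs are unseen, so the expected fraction of wrong bits is at least $1/4$.

Fix a cell containing each point. At shift 1, let the public data be the cells of $m$ further samples from $P_\omega$. At shift 2, let them be the cells of uniform samples from all $2u$ points, which are independent of $\omega$. □

We use the following theorem of Alon et al. (2019b). Suppose that a $(0.1,\delta)$-differentially private learner uses $n$ examples and has error at most $1/16$, with probability at least $15/16$, on every realizable distribution. If $\delta$ is at most a sufficiently small constant times $1/(n^2\log n)$, then $n=\Omega(\log^*\operatorname{Ldim})$. In particular, the Littlestone dimension is bounded by a function of $n$.

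*Proof of Theorem 3* Theorems 1 and 2 show that (a) implies (b). Clearly (b) implies (c), and (d) implies (e).

*(a) implies (d).* Apply Algorithm 1 on $X\times\{0,1\}$, with the cells $c\times\{0,1\}$ and the queries $(x,y)\mapsto\mathbf 1[h(x)\ne y]$. This change preserves both dimensions, and it preserves coverage. Output a member of $\mathcal H$ with least error on $\hat P$. Its excess error is at most twice the publishing error.

*(e) implies (a).* Take the uniform distribution on a shattered set, with random labels. The public data are independent of the labels, so the usual no-free-lunch argument shows that the VC dimension is finite.

Next fix $\alpha=1/256$ and $\epsilon=0.1$. Since $n$ is bounded by a polynomial in $\log(1/\delta)$, we can fix $\delta$ small enough for the theorem of Alon et al. For any cell $c$, the point mass at $c$ covers every distribution on $c$ with shift 1. Running the learner with $E=(c,\dots,c)$ therefore gives a private learner for $\mathcal H|_c$ that uses no public data. By Markov's inequality it has the required accuracy. Its sample size does not depend on $c$, so $\ell$ is finite.

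*(c) implies (a).* Lemma 6 shows that the VC dimension is finite. As above, we obtain a publishing mechanism for each cell $c$ that uses no public data, with sample size independent of $c$. It remains to turn this mechanism into a learner.

Fix $x_0\in c$. For $b\in\{0,1\}$, map a labeled record $(x,y)$ to $x$ if $y=b$, and to $x_0$ otherwise. Let $P_b$ be the resulting law, and let $q=\Pr[y=1]$. Then
$$\Pr[h(x)\ne y]=q+P_0(h)-P_1(h)+(1-2q)h(x_0).$$
On three disjoint samples, publish $P_0$, publish $P_1$, and estimate $q$ with Laplace noise. This privately estimates the errors of all hypotheses simultaneously, with expected maximum error at most $3\alpha$. For a small constant $\alpha$, an approximate minimizer is a learner to which the theorem of Alon et al. applies.

*(a) is equivalent to (f).* Assume (a). Use the cells of the first $m$ records as $E$, and run the learner of (d) on the other records. A replacement within a cell does not change $E$, so the required privacy holds. Conversely, assume (f). The VC dimension is finite because the class is learnable. On datasets within one cell, the privacy required by (f) is ordinary differential privacy, so $\ell$ is finite as above. □

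*Proof of Theorem 4* Assume that both dimensions are bounded. Choose $b$ so that $\Pr[\|\zeta\|_\infty>b]\le\alpha$. For each public record, take the unit lattice cubes within sup-distance $b$ of it, and let its cell be the preimage of their union. If this preimage is empty, use a fixed singleton instead.

The number of cubes is bounded, so by F2 these cells have bounded Littlestone dimension. With $m=k$, the underlying records are within $\alpha$ of $P$ in expectation, and the expected fraction outside their cells is at most $\alpha$. Thus $\mathbb E\operatorname{opt}(E)\le2\alpha$, and Theorems 1 and 2 apply.

Conversely, assume that publishing is solvable. The argument of Lemma 6 shows that the VC dimension is finite. Fix $\alpha,\epsilon,\delta$ as in the proof that (c) implies (a). This also fixes $n$ and $m$.

Translation is continuous in $L^1$. So there is an integer $J$ such that translating the noise by at most $1/J$ in each coordinate changes its law by at most $\alpha/m$ in total variation. Suppose that $\varphi(x)$ is confined to a cube of side $1/J$. We can then simulate the public data by adding noise to a corner of the cube, which increases the expected error by at most $\alpha$.

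The proof that (c) implies (a) now bounds the Littlestone dimension uniformly over the preimages of such cubes. A unit cube is a union of $J^p$ of them, so F2 finishes the proof. □

*Proof of Theorem 5* Run Step 1 with the given $k$. Lemma 5 and the privacy of this step hold unchanged. Split the other private records into $B$ blocks of size $k$. For each block $j$, use a fixed rule to choose $z^j\in c_1\times\dots\times c_k$ whose distance to the block is within $\alpha$ of the infimum. Given $I$, the $z^j$ are independent and identically distributed, and
$$\mathbb E\|z^j-P\|\le A(I)+3\alpha .$$

Let $\pi_t$ be the law of the coordinate $z^j_t$. By convexity, $\|\bar\pi-P\|\le A(I)+3\alpha$. For each $t$, choose $s$ distinct blocks at random, and give their $t$th coordinates to the mechanism for $c_t$. Output the average of the $k$ resulting distributions. Each has expected distance at most $\alpha$ from its $\pi_t$. So the expected error is at most $\operatorname{opt}(E)+8\alpha$.

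One record affects only one block. By amplification through subsampling (Balle et al. 2018), each of the $k$ calls is $(2s/B,\delta/2k)$-differentially private. By advanced composition (Dwork et al. 2010), $B=\lceil6s\sqrt{k\log(2/\delta)}/\epsilon\rceil$ suffices. For $\delta=0$, take $B=\lceil2sk/\epsilon\rceil$ and add the budgets. □

*Proof of Corollary 1* Call two points equivalent if no query separates them. The number of restrictions to a cell is bounded exactly when the number of equivalence classes in a cell is bounded. In that case, a histogram of the classes with Laplace noise supplies the mechanism required by Theorem 5. The bound on $\operatorname{opt}(E)$ in Appendix B completes this direction.

Conversely, Lemma 6 shows that the VC dimension is finite. Suppose that a cell $c$ has $T$ inequivalent points, and take $\alpha=1/4$ and $E=(c,\dots,c)$. On $n$ copies of one of these points, the error is below $1/2$ with probability at least $1/2$. These $T$ sets of outputs are disjoint. Group privacy gives $Te^{-\epsilon n}/2\le1$, so $T$ is bounded. □
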